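\documentclass[10pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Div}{\nabla\cdot}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\BDM}{\mathrm{BDM}}

\begin{document}

\title{Local pressure preconditioners for the mixed Darcy problem\\
with anisotropic conductivity}
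\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B{\ae}rland, Kuchta, Mardal and Thompson proved a uniform inf-sup condition for
the mixed Darcy problem with a constant scalar conductivity, and derived from it
a block preconditioner that contains the pressure Schur complement. They left
open how to replace this dense operator by a local one when the conductivity is
anisotropic. We construct such an operator, coupling only cells that share a
vertex, for all Brezzi--Douglas--Marini elements and for all Raviart--Thomas
elements except the lowest. If the conductivity tensor is constant on each cell,
the inf-sup condition holds in the resulting norm uniformly in the jumps, the
anisotropy, the polynomial degree and the simplicial mesh, which need not be
shape regular. With exact block solves the condition number is below $17$ in two
and three dimensions. Neither restriction can be dropped. On a uniform planar
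mesh of size $h$ we treat the lowest order Raviart--Thomas element with
$\KK=\operatorname{diag}(1,K_0)$, and every other element with a tensor that has
the same eigenvalues and rotates inside the cells. In these cases the best
pressure operator of stencil width $m$ approximates the Schur complement with a
condition number of exact order $1+m^{-2}(K_0+h^2)^{-1}$, for $0<K_0\le1$ and
fixed degree.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the Darcy system
\begin{equation}\label{eq:darcy}
\KK^{-1}\uu-\nabla p=\mathbf{f},\qquad \Div\uu=g\qquad\text{in }\Omega\subset\reals^n,
\end{equation}
for a flux $\uu$ and a pressure $p$. The conductivity $\KK$ is a field of
symmetric positive definite matrices. We discretize \eqref{eq:darcy} on a
simplicial mesh with discontinuous pressures of degree $r\ge0$, and with fluxes
in the Raviart--Thomas space $\RT_r$ or the Brezzi--Douglas--Marini space
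$\BDM_{r+1}$. The coefficient matrix, and the preconditioners of interest, are
\begin{equation}\label{eq:blocks}
\cA_h=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\qquad
\cB(L)=\begin{bmatrix}(A+B^TB)^{-1}&0\\ 0&I+L^{-1}\end{bmatrix}.
\end{equation}
Here $A$ is the flux mass operator with weight $\KK^{-1}$, $B$ is the
divergence, and $L$ is a symmetric positive definite operator on the pressure
space, which we identify with its dual through the $L^2$ inner product.

B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT} considered $\KK=KI$ with a
constant $K\in(0,1)$, on shape regular meshes. They proved the Brezzi conditions,
uniformly in $K$, with the pressure measured in the sum space $L^2+K^{1/2}H^1$ or
its discrete counterpart. They concluded that $\cB(S_h)$ is a robust
preconditioner, where $S_h=BA^{-1}B^T$ is the Schur complement. The term $B^TB$
in \eqref{eq:blocks} carries no factor $K^{-1}$, which is an advantage when
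\eqref{eq:darcy} is coupled to other equations.

Since $S_h$ is dense, one wants to use a local operator $L$ in its place. For
scalar $K$ an interior penalty operator serves \cite{RVW}. For $\RT_0$ and
$\KK=\operatorname{diag}(1,10^{-8})$, however, \cite[Table~2]{BKMT} reports the
condition numbers $14.5$, $27.3$, $53.5$ for $h=2^{-3},2^{-4},2^{-5}$ with a
local operator, against $2.6$ with $S_h$. That paper ends with the problem of
finding a suitable local operator in the anisotropic case.

The norms of \cite{BKMT} have since been carried over to perturbed saddle point
problems \cite{Boon} and to Darcy--Forchheimer flow \cite{Das}. Sparse
approximations of $S_h$ have a literature of their own. Diagonal approximations
of $A$ are analysed for $\RT_0$ in \cite{PS}, and for high order elements on
quadrilaterals and hexahedra, uniformly in the degree, in \cite{PKV}. The recent
work \cite{KSW} averages elementwise inverses of $A$. Its estimates depend on the
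contrast of the element metrics, and independence of the degree is not proved.
Closest to our construction is the multipoint flux method of Wheeler and Yotov
\cite{WY}; see \cite{ER} for a second order version. For $\BDM_1$ and cellwise
constant $\KK$ their vertex quadrature is equivalent to the exact mass matrix
regardless of the anisotropy, so this one case of our positive result is implicit
in \cite{WY}. We know of no earlier bound that is uniform in both anisotropy and
degree, and of no lower bound that applies to all local operators.

We have two aims. The first is to extend the discrete stability theorem of
\cite{BKMT} to tensors, with a pressure norm built from a local operator. We
define an operator $L_h$ that couples only cells with a common vertex. For
$\BDM_{r+1}$, $r\ge0$, and $\RT_r$, $r\ge1$, and for every cellwise constant
$\KK$, we prove
\[
L_h\le S_h\le (n+1)(5n+9)\,L_h
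\]
on every conforming simplicial mesh (Proposition~\ref{prop:disc}). The Brezzi
conditions follow, and $\cB(L_h)\cA_h$ has condition number below $17$ for
$n=2,3$ (Corollary~\ref{cor:disc}). The tensor may also vary by a bounded factor
inside each cell, and this factor then enters the constants.

The second aim is to show that the two hypotheses are needed. In two dimensions,
no operator with a stencil of bounded width is uniformly equivalent to $S_h$ for
$\RT_0$, even for constant $\KK$. The same is true for every other element if the
principal axes of $\KK$ may rotate inside the cells. On a family of test problems
we find the exact order of the best condition number as a function of the width
(Proposition~\ref{prop:lower}). In particular, the growth like $h^{-1}$ seen in
\cite{BKMT} occurs for every choice of $L$ of fixed width
(Corollary~\ref{cor:lower}).

The main tool for the first aim is an explicit splitting of the flux space over
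vertex patches. Splittings that are $L^2$-stable uniformly in the degree are
known from the bubble transform of Falk and Winther \cite{FW1,FW2}, and from the
work of Ainsworth and Jiang \cite{AJ}. Anisotropy requires more, namely stability
of each component $\xi\cdot\vv$ separately. For $\BDM$ elements we obtain it by
applying a scalar splitting componentwise. The $\RT$ spaces are not preserved by
this procedure, and they need a correction which has to be controlled by that
same single component.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cont} treats the
continuous problem, and Section~\ref{sec:disc} contains the main stability
result. The lower bounds are proved in Section~\ref{sec:lower}, and
Section~\ref{sec:concl} concludes. As in \cite{BKMT}, all blocks of the
preconditioners are applied exactly.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\reals^n$, $n\ge2$, is a bounded connected Lipschitz
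domain. The conductivity $\KK$ is measurable, symmetric, bounded and uniformly
positive definite; the bounds in this assumption enter no estimate. We write
$(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ inner product and norm, with a
subscript $T$ when they are taken over $T$. Inequalities between symmetric
operators are meant in the sense of quadratic forms. We set
\[
a(\uu,\vv)=(\KK^{-1}\uu,\vv),\qquad b(\vv,q)=(\Div\vv,q),\qquad
\norm{\vv}_{\VV}^2=a(\vv,\vv)+\norm{\Div\vv}^2 .
\]
The form $a$ is bounded with constant one in this norm, and
$a(\vv,\vv)=\norm{\vv}_\VV^2$ if $\Div\vv=0$. Of the Brezzi conditions, only
those on $b$ will therefore require proof.

A positive definite self-adjoint operator $L$ on a closed subspace of $L^2$
defines the sum norm
\begin{equation}\label{eq:sumnorm}
\norm{q}_L^2=\inf_{\phi}\left(\norm{q-\phi}^2+\norm{L^{1/2}\phi}^2\right)
=\big((I+L^{-1})^{-1}q,q\big).
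\end{equation}
The infimum is attained at $\phi=(I+L)^{-1}q$, where its value is $(q-\phi,q)$.
Thus $\cB(L)$ is the inverse Riesz map for the norms $\norm{\cdot}_\VV$ and
$\norm{\cdot}_L$, as in operator preconditioning \cite{MW}. The preconditioned
operator is self-adjoint for these norms. Its condition number $\kappa$ is the
ratio of the largest to the smallest modulus in its spectrum. The next lemma is
of a standard type, cf.\ \cite{MGW}. We write $\Phi=(1+\sqrt5)/2$.

\begin{lemma}\label{lem:spec}
Let $\VV$ be a Hilbert space with the norm $\norm{\cdot}_\VV$, and let
$Q\supset\Div\VV$ be a Hilbert space of pressures. Suppose that
\begin{equation}\label{eq:twosided}
\norm{q}_Q\le\sup_{\vv\in\VV}\frac{b(\vv,q)}{\norm{\vv}_\VV}
\le\Lambda^{1/2}\norm{q}_Q,\qquad q\in Q .
\end{equation}
If $\cA$ is the saddle point operator of $a$ and $b$, and $\cB$ is the inverse
Riesz map of $\VV\times Q$, then
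$\kappa(\cB\cA)\le\Phi\,(1+\sqrt{1+4\Lambda})/2$.
\end{lemma}

\begin{proof}
Let $\ZZ$ be the divergence-free subspace of $\VV$. On $\ZZ\times\{0\}$ the
operator $\cB\cA$ is the identity. On the orthogonal complement
$\ZZ^\perp\times Q$, the operator and its inverse have the form
\[
\begin{bmatrix}\hat A&\hat B^*\\ \hat B&0\end{bmatrix},\qquad
\begin{bmatrix}0&\hat B^{-1}\\ \hat B^{-*}&-\hat B^{-*}\hat A\hat B^{-1}\end{bmatrix}.
\]
Here $\|\hat A\|\le1$, and \eqref{eq:twosided} shows that $\hat B$ is invertible
with $\|\hat B\|\le\Lambda^{1/2}$ and $\|\hat B^{-1}\|\le1$. Replacing each block
by its norm bounds the two operator norms by $(1+\sqrt{1+4\Lambda})/2$ and
$\Phi$.
\end{proof}

\section{Continuous stability and preconditioning}\label{sec:cont}

In this section $\VV=\mathbf{H}_0(\operatorname{div})$, and $Q$ is the space of
$L^2$ functions of mean zero. Let $S=-\Div\KK\nabla$ on $Q$, with natural
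boundary conditions. Then $\norm{S^{1/2}\phi}^2=(\KK\nabla\phi,\nabla\phi)$, and
for $\KK=KI$ the norm $\norm{\cdot}_S$ is the pressure norm of \cite{BKMT}. The
following identity is a variational form of the Schur complement formula for
augmented Lagrangians \cite{GG}. We claim no novelty for it, but it is the
starting point for the later sections.

\begin{proposition}[Continuous stability for arbitrary tensors]\label{prop:cont}
For every $q\in Q$,
\[
\sup_{\vv\in\VV}\frac{b(\vv,q)}{\norm{\vv}_\VV}=\norm{q}_S .
\]
\end{proposition}

\begin{proof}
For $\vv\in\VV$ and $\phi\in H^1$ we have
$b(\vv,q)=(\Div\vv,q-\phi)-(\vv,\nabla\phi)$. The Cauchy--Schwarz inequality and
the infimum over $\phi$ give $b(\vv,q)\le\norm{\vv}_\VV\norm{q}_S$. Conversely,
let $\phi=(I+S)^{-1}q$ and $\vv=-\KK\nabla\phi$. Then $\vv\in\VV$ and
$\Div\vv=q-\phi$, so that
\[
b(\vv,q)=\norm{q-\phi}^2+(\KK\nabla\phi,\nabla\phi)=\norm{\vv}_\VV^2=\norm{q}_S^2 .
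\qedhere
\]
\end{proof}

Lemma~\ref{lem:spec} with $\Lambda=1$ now gives the following.

\begin{corollary}[A preconditioner for the continuous problem]
The operator
$\cB=\operatorname{diag}\big((\KK^{-1}-\nabla\Div)^{-1},\,I+S^{-1}\big)$
satisfies $\kappa(\cB\cA)\le\Phi^2=2.618\ldots$ for every $\KK$.
\end{corollary}

\section{Discrete stability and preconditioning}\label{sec:disc}

Let $\Omega$ be a polytope with a conforming simplicial mesh $\mathcal T_h$. No
shape regularity is assumed. Let $\Gamma$ be a union of boundary facets, and let
$P_j$ denote the polynomials of degree at most $j$. The space $\VV_h$ consists of
the fields that belong on every cell to
\[
\BDM_{r+1}=P_{r+1}^n\qquad\text{or}\qquad \RT_r=P_r^n+xP_r ,
\]
have continuous normal components across interior facets, and have normal
component zero on $\Gamma$. Let $\widetilde Q_h$ be the space of piecewise
polynomials of degree at most $r$. We take $Q_h=\widetilde Q_h$, except that
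functions in $Q_h$ have mean zero when $\Gamma=\partial\Omega$. Then
$\Div\VV_h=Q_h$; see \cite{BBF}.

We first say what local means. A symmetric bilinear form $\ell$ on
$\widetilde Q_h$ has \emph{width $m$} if $\ell(p,q)=0$ whenever $p$ and $q$ are
supported in cells $T$ and $T'$ that are not joined by a chain
$T=T_0,T_1,\dots,T_m=T'$ in which consecutive cells share a vertex. Repeated
cells are allowed in a chain. An operator $L$ on $Q_h$ has width $m$ if $(Lp,q)$
is the restriction of such a form.

For a vertex $z$, let $\VV_z$ be the space of those $\vv\in\VV_h$ that vanish on
all cells not containing $z$. For $q\in\widetilde Q_h$, define a global flux
$\GG_hq\in\VV_h$ and patch fluxes $\GG_zq\in\VV_z$ by
\[
a(\GG_hq,\vv)=-b(\vv,q)\quad\forall\vv\in\VV_h,\qquad\qquad
a(\GG_zq,\vv)=-b(\vv,q)\quad\forall\vv\in\VV_z .
\]
The Schur complement is $S_h=-\Div\GG_h$. It is positive definite on $Q_h$, and
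\begin{equation}\label{eq:Sh}
(S_hq,q)=a(\GG_hq,\GG_hq)=\sup_{\vv\in\VV_h}\frac{b(\vv,q)^2}{a(\vv,\vv)} .
\end{equation}
The proof of Proposition~\ref{prop:cont}, with $\GG_h$ in place of $\KK\nabla$,
shows for every element and every $\KK$ that
\begin{equation}\label{eq:discid}
\sup_{\vv\in\VV_h}\frac{b(\vv,q)}{\norm{\vv}_\VV}=\norm{q}_{S_h},\qquad q\in Q_h .
\end{equation}
Together with Lemma~\ref{lem:spec}, this accounts for the value $2.6$ found in
\cite{BKMT} for $L=S_h$. Our local operator is defined by
\begin{equation}\label{eq:Lh}
(L_hp,q)=\frac1{n+1}\sum_z a(\GG_zp,\GG_zq).
\end{equation}
It has width one, and it is assembled by solving one mass matrix problem on each
vertex patch. Our main result is the following.

\begin{proposition}[Discrete stability with a local pressure operator]\label{prop:disc}
Let the element be $\BDM_{r+1}$ with $r\ge0$, or $\RT_r$ with $r\ge1$. Suppose
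that for some $\vartheta\ge1$ and every cell $T$ there is a constant symmetric
positive definite matrix $\KK_T$ with $\KK_T\le\KK\le\vartheta\KK_T$ on $T$. Put
$\Lambda=\vartheta(n+1)C_*$, where
\begin{equation}\label{eq:Cstar}
C_*=\frac32\Big(1+\frac n{r+1}\Big)\ \text{ for }\BDM_{r+1},\qquad
C_*=3+\frac{3n+4}{r}+\frac{2n+2}{r^2}\ \text{ for }\RT_r .
\end{equation}
Then $L_h\le S_h\le\Lambda L_h$, and
\begin{equation}\label{eq:main}
\norm{q}_{L_h}\le\sup_{\vv\in\VV_h}\frac{b(\vv,q)}{\norm{\vv}_\VV}
\le\Lambda^{1/2}\norm{q}_{L_h},\qquad q\in Q_h .
\end{equation}
Since $C_*\le5n+9$, the Brezzi conditions hold with constants that depend only on
$n$ and $\vartheta$.
\end{proposition}

The proof rests on three lemmas, of which the first two concern a single cell.
Let $T$ have vertices $x_0,\dots,x_n$ and barycentric coordinates
$\lambda_0,\dots,\lambda_n$. Define
\[
X_iu=\lambda_i\,(x_i-x)\cdot\nabla u .
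\]
The vector fields $\lambda_i(x_i-x)$ sum to zero. Each of them has normal
component zero on $\partial T$, because it vanishes on the facet opposite $x_i$
and is tangent to the other facets. Let $W_j$ be the $L^2(T)$-orthogonal
complement of $P_{j-1}$ in $P_j$, with $W_0=P_0$.

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] If $u\in P_j$ and $k>0$, then
\[
\sum_{i=0}^n\norm{\lambda_iu+k^{-1}X_iu}_T^2
\le\Big(1+\frac nk+\frac{j(j+n)}{2k^2}\Big)\norm{u}_T^2 .
\]
\item[(ii)] If $w\in W_r$, $\eta\in P_1$ and $u-\eta w\in P_r$, then
\[
\sum_{i=0}^n\norm{w\,X_i\eta}_T^2\le\frac{2r+n+1}{2}\norm{u}_T^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical Legendre operator of the simplex, cf.\ \cite{BS}, and recall
its spectrum. Put $\partial_{il}=(x_i-x_l)\cdot\nabla$ and
\[
d(u,w)=\sum_{i<l}\lambda_i\lambda_l\,\partial_{il}u\,\partial_{il}w
=\nabla u\cdot\Sigma\nabla w,\qquad
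\Sigma=\sum_i\lambda_ix_ix_i^T-xx^T .
\]
The fields $\lambda_i\lambda_l(x_i-x_l)$ have normal component zero on
$\partial T$. Hence $\mathcal Du=-\Div(\Sigma\nabla u)$ satisfies
$(\mathcal Du,w)_T=\int_Td(u,w)$. The quadratic part of $\Sigma$ is $-xx^T$, so
Euler's identity gives $\mathcal Du-\mu_ju\in P_{j-1}$ for $u\in P_j$, where
$\mu_j=j(j+n)$. As $\mathcal D$ is symmetric, it equals $\mu_jI$ on $W_j$. In
particular,
\begin{equation}\label{eq:bern}
\int_Td(u,u)\le\mu_j\norm{u}_T^2,\qquad u\in P_j .
\end{equation}
Next, $X_iu=\sum_{l\ne i}\lambda_i\lambda_l\partial_{il}u$ and
$\sum_{l\ne i}\lambda_i\lambda_l=\lambda_i(1-\lambda_i)\le\frac14$. The
Cauchy--Schwarz inequality gives the pointwise bound
\begin{equation}\label{eq:Xd}
\sum_i(X_iu)^2\le\frac14\sum_i\sum_{l\ne i}\lambda_i\lambda_l(\partial_{il}u)^2
=\frac12\,d(u,u).
\end{equation}

(i) Integration by parts produces no boundary term, and yields
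\[
2(\lambda_iu,X_iu)_T=-\int_Tu^2\,\Div\big(\lambda_i^2(x_i-x)\big)
=\int_Tu^2\big(n\lambda_i^2-2\lambda_i(1-\lambda_i)\big)
\le n\norm{\lambda_iu}_T^2 .
\]
Now expand the square, and use $\sum_i\lambda_i^2\le1$ together with
\eqref{eq:bern} and \eqref{eq:Xd}.

(ii) The product rule gives
$d(\eta w,\eta w)=w^2d(\eta,\eta)+d(\eta^2w,w)$. Let $\Pi_j$ be the orthogonal
projection onto $W_j$. Since $\mathcal Dw=\mu_rw$ and $\eta w\in P_{r+1}$,
\[
\int_Tw^2d(\eta,\eta)=\big((\mathcal D-\mu_r)(\eta w),\eta w\big)_T
=\sum_{j=0}^{r+1}(\mu_j-\mu_r)\norm{\Pi_j(\eta w)}_T^2
\le(2r+n+1)\norm{\Pi_{r+1}(\eta w)}_T^2 .
\]
By hypothesis $\Pi_{r+1}(\eta w)=\Pi_{r+1}u$. The claim follows from
\eqref{eq:Xd} applied to $\eta$.
\end{proof}

We now split the local flux spaces. For $\vv\in\BDM_{r+1}$ let
\begin{equation}\label{eq:RBDM}
R_i\vv=\lambda_i\vv+\frac1{r+1}X_i\vv ,
\end{equation}
where $X_i$ acts componentwise. This operator multiplies the Bernstein
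coefficient with multi-index $\alpha$ by $\alpha_i/(r+1)$. For $\vv\in\RT_r$ with
$r\ge1$ there is a unique $w\in W_r$ such that $\vv-xw\in P_r^n$. It does not
depend on the choice of origin, and we let
\begin{equation}\label{eq:RRT}
R_i\vv=\lambda_i\vv+\frac1r\big(X_i\vv-\lambda_i(x_i-x)\,w\big).
\end{equation}

\begin{lemma}\label{lem:split}
The operators $R_i$ map the local flux space into itself, and $\sum_iR_i=I$. On a
facet $F$ of $T$ with normal $\nn$,
\begin{equation}\label{eq:trace}
\nn\cdot R_i\vv=
\begin{cases}
\lambda_i\big(1+k^{-1}(x_i-x)\cdot\nabla_F\big)(\nn\cdot\vv),&x_i\in F,\\
0,&x_i\notin F,
\end{cases}
\end{equation}
where $\nabla_F$ is the tangential gradient, $k=r+1$ for $\BDM_{r+1}$, and $k=r$
for $\RT_r$. Moreover,
\begin{equation}\label{eq:direction}
\sum_{i=0}^n\norm{\xi\cdot R_i\vv}_T^2\le C_*\norm{\xi\cdot\vv}_T^2
\qquad\text{for every }\xi\in\reals^n .
\end{equation}
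\end{lemma}

\begin{proof}
The identity $\sum_iR_i=I$ and the formula \eqref{eq:trace} follow from the two
properties of the fields $\lambda_i(x_i-x)$ noted above.

To check the mapping property, place the origin at $x_i$. By Euler's identity,
$1-k^{-1}x\cdot\nabla$ maps $P_k$ into $P_{k-1}$. This settles the $\BDM$ case,
where $R_i\vv=\lambda_i(1-k^{-1}x\cdot\nabla)\vv$. In the $\RT$ case write
$\vv=\mathbf p+xw$ with $\mathbf p\in P_r^n$. Since
$(x\cdot\nabla)(xw)=xw+x\,(x\cdot\nabla w)$,
\[
R_i\vv=\lambda_i\Big[\big(1-r^{-1}x\cdot\nabla\big)\mathbf p
+x\,\big(1-r^{-1}x\cdot\nabla\big)w\Big]
\in\lambda_i\RT_{r-1}\subset\RT_r .
\]

For \eqref{eq:direction} let $u=\xi\cdot\vv\in P_{r+1}$. In the $\BDM$ case apply
Lemma~\ref{lem:poly}(i) with $j=k=r+1$. In the $\RT$ case put $\eta=\xi\cdot x$.
Then $u-\eta w\in P_r$ and
\[
\xi\cdot R_i\vv=\big(\lambda_iu+r^{-1}X_iu\big)-r^{-1}w\,X_i\eta .
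\]
The two parts of Lemma~\ref{lem:poly} bound the left side of
\eqref{eq:direction} by
\[
\left[2\Big(1+\frac nr+\frac{(r+1)(r+1+n)}{2r^2}\Big)+\frac{2r+n+1}{r^2}\right]
\norm{u}_T^2=C_*\norm{u}_T^2 .\qedhere
\]
\end{proof}

The last lemma holds for all elements, including $\RT_0$, and for all $\KK$. It
combines the usual additive Schwarz argument \cite{Xu} with Chebyshev
approximation of an inverse, as in \cite{DMS}.

\begin{lemma}\label{lem:schwarz}
Suppose that every $\vv\in\VV_h$ is a sum of fields $\vv_z\in\VV_z$ with
$\sum_za(\vv_z,\vv_z)\le C_0\,a(\vv,\vv)$, and put $\Lambda=(n+1)C_0$. Then
$L_h\le S_h\le\Lambda L_h$. For each $m\ge1$ there is also an operator $L$ of
width $m$ with $L\le S_h\le(1+\Lambda m^{-2})L$.
\end{lemma}

\begin{proof}
Let $\mathsf P_z$ be the $a$-orthogonal projection of $\VV_h$ onto $\VV_z$, and
let $E=(n+1)^{-1}\sum_z\mathsf P_z$. The quantity
$a(\mathsf P_z\vv,\mathsf P_z\vv)$ is at most the integral of
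$\KK^{-1}\vv\cdot\vv$ over the cells containing $z$. Each cell has $n+1$
vertices, so $a(E\vv,\vv)\le a(\vv,\vv)$. On the other hand,
\[
a(\vv,\vv)=\sum_za(\mathsf P_z\vv,\vv_z)
\le\big((n+1)\,a(E\vv,\vv)\big)^{1/2}\big(C_0\,a(\vv,\vv)\big)^{1/2}.
\]
Thus the spectrum of $E$ lies in $[\Lambda^{-1},1]$. Since
$\GG_z=\mathsf P_z\GG_h$, we have $(L_hq,q)=a(E\GG_hq,\GG_hq)$, and the first
claim follows from \eqref{eq:Sh}.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and set
\[
\varepsilon=\frac1{\Lambda+1},\qquad
\tau=\mathsf T_m\Big(1+\frac2\Lambda\Big)\ge1+\frac{2m^2}{\Lambda},\qquad
\chi(t)=1-\tau^{-1}\mathsf T_m\Big(\frac{1+\varepsilon-2t}{1-\varepsilon}\Big).
\]
Then $\chi(0)=0$, and $|\chi-1|\le\tau^{-1}$ on $[\varepsilon,1]$. The form
$(1+\tau^{-1})^{-1}a(\chi(E)\GG_hp,\GG_hq)$ therefore defines an operator with
$L\le S_h\le\frac{\tau+1}{\tau-1}L\le(1+\Lambda m^{-2})L$. This form is a linear
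combination of terms $a(\mathsf P_{z_1}\cdots\mathsf P_{z_j}\GG_hp,\GG_hq)$ with
$1\le j\le m$. Let $p$ and $q$ be supported in $T$ and $T'$. Such a term vanishes
unless $z_j\in T$, $z_1\in T'$, and every two consecutive vertices lie in a
common cell. Hence $L$ has width $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Let $\vv\in\VV_h$. On a cell having $z$ as its vertex $x_i$ put $\vv_z=R_i\vv$,
and on all other cells put $\vv_z=0$. By \eqref{eq:trace}, the normal component
of $\vv_z$ on a facet containing $z$ depends only on the normal component of
$\vv$ on that facet, by the same linear formula from both sides. On all other
facets it is zero. Hence $\vv_z\in\VV_z$, and $\sum_z\vv_z=\vv$.

Write $\KK_T^{-1}=\sum_{l=1}^n\xi_l\xi_l^T$ and apply \eqref{eq:direction} to each
$\xi_l$. This gives
\[
\sum_z(\KK^{-1}\vv_z,\vv_z)_T\le\sum_z(\KK_T^{-1}\vv_z,\vv_z)_T
\le C_*(\KK_T^{-1}\vv,\vv)_T\le\vartheta C_*(\KK^{-1}\vv,\vv)_T .
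\]
Summing over the cells, we may apply Lemma~\ref{lem:schwarz} with
$C_0=\vartheta C_*$, and obtain $L_h\le S_h\le\Lambda L_h$. The infimum in
\eqref{eq:sumnorm} then shows that
$\norm{q}_{L_h}^2\le\norm{q}_{S_h}^2\le\Lambda\norm{q}_{L_h}^2$. By
\eqref{eq:discid} this is \eqref{eq:main}.
\end{proof}

\begin{corollary}[A preconditioner robust in $\KK$, the mesh and the degree]\label{cor:disc}
Under the hypotheses of Proposition~\ref{prop:disc},
\[
\kappa\big(\cB(L_h)\cA_h\big)\le\Phi\,\frac{1+\sqrt{1+4\Lambda}}{2}.
\]
If $\KK$ is cellwise constant and $n\le3$, this is less than $9$ for
$\BDM_{r+1}$, $r\ge0$, and less than $17$ for $\RT_r$, $r\ge1$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:main} with Lemma~\ref{lem:spec}. For $\vartheta=1$ and $n\le3$
we have $\Lambda\le24$ and $\Lambda\le96$, respectively.
\end{proof}

\begin{remark}
The global $\mathbf H(\operatorname{div})$ solve can be avoided. The operator
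$E_h=EA^{-1}$ is the sum of the patch inverses of $A$, divided by $n+1$. It
satisfies $A\le E_h^{-1}\le\Lambda A$ and $L_h=BE_hB^T$. By the Woodbury formula,
\[
E_h-E_hB^T(I+L_h)^{-1}BE_h=(E_h^{-1}+B^TB)^{-1},
\]
and this lies between $\Lambda^{-1}(A+B^TB)^{-1}$ and $(A+B^TB)^{-1}$. Using it
as the first block of $\cB(L_h)$ increases the condition number by a factor of at
most $\Lambda$. The only global solves are then with the local pressure operators
$L_h$ and $I+L_h$.
\end{remark}

\section{Test problems without a uniform local operator}\label{sec:lower}

Proposition~\ref{prop:disc} excludes $\RT_0$, and it restricts the variation of
$\KK$ inside the cells. One family of test problems shows that both restrictions
are necessary.

\subsection{The test problems}
Let $\Omega=(0,1)^2$, with coordinates $(x,y)$, be divided into $N\times N$
squares of side $h=1/N$, where $N\ge3$. Cut each square along its rising
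diagonal. Let $\Gamma$ be either $\partial\Omega$ or the union of the left and
right sides. Fix any of the elements, and put $k=r$ for $\RT_r$ and $k=r+1$ for
$\BDM_{r+1}$. On the unit square define $\Psi=y$ if $k=0$, and
\[
\Psi=\begin{cases}
y+\frac1{2k}\,y(1-x)^k,&y\le x,\\[2pt]
y+\frac1{2k}\,x(1-y)^k,&y\ge x,
\end{cases}
\qquad\text{if }k\ge1 .
\]
The function $\Psi$ is continuous, has degree exactly $k+1$ on both triangles,
equals $y$ on the boundary of the square, and satisfies
$\partial_y\Psi\ge\frac12$. Let
\[
\sss=(\partial_y\Psi,-\partial_x\Psi),\qquad\bnu=\nabla\Psi/|\nabla\Psi| .
\]
We copy these two fields to every square of the mesh, translating and dilating
the argument and keeping the values. The field $\sss$ belongs to the local flux
spaces and is divergence free. Its normal component is continuous, and on the
sides of the squares it is that of $(1,0)$. For $0<K_0\le1$ we set
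\begin{equation}\label{eq:Ktest}
\KK=I-(1-K_0)\,\bnu\bnu^T,\qquad\text{so that}\qquad
a(\vv,\vv)=\norm{\vv}^2+(K_0^{-1}-1)\norm{\vv\cdot\bnu}^2 .
\end{equation}
The eigenvalues of $\KK$ are $1$ and $K_0$ everywhere. For $\RT_0$ we have
$\KK=\operatorname{diag}(1,K_0)$, which is the anisotropic test problem of
\cite{BKMT} with rotation angle zero. For the other elements $\KK$ is smooth on
each cell, and its axes rotate. In this section $c$ and $C$ denote positive
constants that depend only on $r$.

\begin{proposition}[The best local approximation of the Schur complement]\label{prop:lower}
For the problem \eqref{eq:Ktest} and all $m\ge1$,
\[
c\left(1+\frac1{m^2(K_0+h^2)}\right)\le\inf_L\kappa(L^{-1}S_h)
\le1+\frac{C}{m^2(K_0+h^2)},
\]
where $L$ ranges over all symmetric positive definite operators on $Q_h$ of width
$m$.
\end{proposition}

The idea is that a slow modulation along the rows of the mesh changes the energy
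$(S_hq,q)$ of a suitable pressure by a large factor, while a local form cannot
react so quickly.

\subsection{Energy estimates}
Index the squares by their column $i$ and row $j$, with $1\le i,j\le N$. Put
$x_i=(i-\frac12)h$ and $\sigma_j=\sin(2\pi(j-\frac12)h)$. Then
$\sum_j\sigma_j=0$ and $h\sum_j\sigma_j^2=\frac12$. For $t\in\reals$ let $q_t$ and
$\tilde q_t$ take the constant values
\[
q_t=\sigma_j\cos(tx_i),\qquad\tilde q_t=\sigma_j\sin(tx_i)
\]
on the square $(i,j)$. Both functions have mean zero, so they lie in $Q_h$.

\begin{lemma}\label{lem:energy}
For the problem \eqref{eq:Ktest}:
\begin{enumerate}
\item[(i)] $S_h\le CK_0h^{-2}I$;
\item[(ii)] $(S_hq_0,q_0)\le CK_0$;
\item[(iii)] there is a $t$ with $(th)^2\le C(K_0+h^2)$ and
$(S_hq_t,q_t)\ge cK_0h^{-2}$;
\item[(iv)] $\norm{\vv}^2\le CK_0(K_0+h^2)^{-1}a(\vv,\vv)$ for all $\vv\in\VV_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that a field $\vv$ in the local flux space of a triangle with
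$\vv\cdot\bnu=0$ is a constant multiple of $\sss$. It suffices to consider the
two halves of the unit square. There the polynomials $\partial_x\Psi$ and
$\partial_y\Psi$ are coprime. This is clear for $k=0$. For $k\ge1$, every
irreducible factor of $\partial_x\Psi$ vanishes on an edge of the triangle, where
$\partial_y\Psi\ge\frac12$. Hence $\vv\cdot\nabla\Psi=0$ implies $\vv=\rho\,\sss$
for a polynomial $\rho$. Since $\sss$ has degree exactly $k$, it remains to see
that $\vv$ has degree at most $k$. For $\BDM_k$ this holds by definition. If
$\vv\in\RT_k$ had degree $k+1$, its leading part would be $(x,y)\,w$ with
$w\ne0$. By Euler's identity the leading part of $\vv\cdot\nabla\Psi$ would be
$(k+1)w$ times that of $\Psi$, which is not zero.

By equivalence of norms in finite dimensions and scaling, every $\vv\in\VV_h$ can
therefore be written on each triangle $T$ as
\begin{equation}\label{eq:cw}
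\vv=c_T\sss+\ww,\qquad
\norm{\ww}_T+h\norm{\Div\ww}_T+\max_{e\subset\partial T}\Big|\int_e\ww\cdot\nn\Big|
\le C\norm{\vv\cdot\bnu}_T ,
\end{equation}
where $c_T\in\reals$ and $e$ runs over the edges of $T$. We also note from
\eqref{eq:Ktest} that
\begin{equation}\label{eq:alow}
\norm{\vv}^2\le a(\vv,\vv),\qquad\norm{\vv\cdot\bnu}^2\le K_0\,a(\vv,\vv).
\end{equation}

(i) Since $\Div\sss=0$, we get $\norm{\Div\vv}^2\le CK_0h^{-2}a(\vv,\vv)$. Now
use \eqref{eq:Sh}.

(ii) The function $q_0$ is constant on each row, and $\vv\cdot\nn=0$ on the left
and right sides of $\Omega$. So $b(\vv,q_0)$ is a sum, over the $N(N+1)$
horizontal edges, of the flux of $\vv$ times the jump of $q_0$, where $q_0$ is
extended by zero outside $\Omega$. Each jump is at most $2\pi h$ in modulus. The
field $\sss$ has no flux through these edges. Thus \eqref{eq:cw} and
\eqref{eq:alow} give
$b(\vv,q_0)^2\le C\norm{\vv\cdot\bnu}^2\le CK_0\,a(\vv,\vv)$.

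(iii) Let $M=\lceil\sqrt{K_0}\,N/2\rceil$ and $t=\pi M$. Then $1\le M\le N-1$,
$(th)^2\le C(K_0+h^2)$ and $\norm{q_t}^2=\frac14$. The number
$\omega=2h^{-1}\sin(th/2)$ satisfies $\omega\ge2M\ge\sqrt{K_0}/h$.

On the unit square let $\bpsi=\frac12(x+1,y)$ for $y\le x$ and
$\bpsi=\frac12(x,y-1)$ for $y\ge x$. This is an $\RT_0$ field of divergence one.
Its normal component is one on the right side and zero on the other three sides.
Copy it to every square as before. With $\alpha_{ij}=\sigma_j\sin(tih)$, define
\[
\vv=\alpha_{i-1,j}\,\sss+(\alpha_{ij}-\alpha_{i-1,j})\,\bpsi
\qquad\text{on the square }(i,j).
\]
The normal component of $\vv$ is zero on horizontal edges, and equals
$\alpha_{ij}$ from both sides on the edge $x=ih$ of row $j$. As
$\alpha_{0j}=\alpha_{Nj}=0$, we have $\vv\in\VV_h$. Further,
$\alpha_{ij}-\alpha_{i-1,j}=h\omega\,\sigma_j\cos(tx_i)$. It follows that
$\Div\vv=\omega q_t$, $\norm{\vv}\le C$ and $\norm{\vv\cdot\bnu}\le Ch\omega$.
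Therefore
\[
(S_hq_t,q_t)\ge\frac{b(\vv,q_t)^2}{a(\vv,\vv)}
\ge\frac{c\,\omega^2}{1+K_0^{-1}h^2\omega^2}\ge cK_0h^{-2}.
\]

(iv) Number the triangles of a row $T_1,\dots,T_{2N}$ from left to right.
Consecutive triangles meet in a diagonal or a vertical edge, through which the
flux of $\sss$ is $h$. Continuity of the flux of $\vv$, the boundary condition on
the left, and \eqref{eq:cw} give
\[
h|c_{T_1}|\le C\norm{\vv\cdot\bnu}_{T_1},\qquad
h|c_{T_{l+1}}-c_{T_l}|\le C\big(\norm{\vv\cdot\bnu}_{T_l}+\norm{\vv\cdot\bnu}_{T_{l+1}}\big).
\]
Hence $h^2c_{T_l}^2\le CN\sum_{l'}\norm{\vv\cdot\bnu}_{T_{l'}}^2$ for every $l$.
Summing over $l$ and over the rows, we obtain
$\norm{\vv}^2\le Ch^{-2}\norm{\vv\cdot\bnu}^2\le CK_0h^{-2}a(\vv,\vv)$. Combine
this with the first inequality in \eqref{eq:alow}.
\end{proof}

\subsection{The optimal condition numbers}
We use Bernstein's inequality \cite[Chapter~4]{DL}: a trigonometric polynomial
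$F$ of degree at most $m$ satisfies $\max|F'|\le m\max|F|$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $L$ be given by a form $\ell$ of width $m$, and suppose that
$c_1S_h\le L\le c_2S_h$. Let $p_i\in Q_h$ equal $q_0$ on the $i$th column and
zero elsewhere. Then $\ell(p_i,p_{i'})=0$ for $|i-i'|>m$, and
\[
f(t):=\ell(q_t,q_t)+\ell(\tilde q_t,\tilde q_t)
=\sum_{i,i'}\ell(p_i,p_{i'})\cos\big((i-i')th\big).
\]
So $f$ is an even trigonometric polynomial of degree at most $m$ in the variable
$th$. By Lemma~\ref{lem:energy}(i) and (ii), we have $0\le f\le Cc_2K_0h^{-2}$
and $f(0)\le Cc_2K_0$. Since $f'(0)=0$, two applications of Bernstein's
inequality give
\[
f(t)\le f(0)+\tfrac12(mth)^2\max f\le Cc_2K_0h^{-2}\big(h^2+(mth)^2\big).
\]
For the $t$ of Lemma~\ref{lem:energy}(iii) we have
$f(t)\ge c_1(S_hq_t,q_t)\ge c\,c_1K_0h^{-2}$. Consequently
$c_2/c_1\ge c\,m^{-2}(K_0+h^2)^{-1}$. As also $c_2/c_1\ge1$, the lower bound
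follows.

For the upper bound, observe that every $\vv\in\VV_h$ is a sum of fields
$\vv_z\in\VV_z$ with $\sum_z\norm{\vv_z}^2\le C\norm{\vv}^2$. For $\RT_0$, expand
$\vv$ in the edge basis and assign each term to one endpoint of its edge. The
bound then follows by scaling, because there are only two shapes of triangles.
For the other elements use the splitting in the proof of
Proposition~\ref{prop:disc}, with the identity as conductivity. By
Lemma~\ref{lem:energy}(iv),
\[
\sum_za(\vv_z,\vv_z)\le K_0^{-1}\sum_z\norm{\vv_z}^2
\le C(K_0+h^2)^{-1}a(\vv,\vv).
\]
Lemma~\ref{lem:schwarz} now provides an operator of width $m$ with
\begin{equation}\label{eq:upper}
L\le S_h\le\Big(1+\frac{C}{m^2(K_0+h^2)}\Big)L .\qedhere
\end{equation}
\end{proof}

The preconditioner contains $I+L^{-1}$ rather than $L^{-1}$. Under strong
anisotropy the identity term does not help.

\begin{corollary}[The best preconditioner with a local pressure operator]\label{cor:lower}
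For the problem \eqref{eq:Ktest} with $K_0\le h^4$, and all $m\ge1$,
\[
c\Big(1+\frac1{mh}\Big)\le\inf_L\kappa\big(\cB(L)\cA_h\big)\le C\Big(1+\frac1{mh}\Big),
\]
where $L$ ranges over the same operators as in Proposition~\ref{prop:lower}.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:upper} exactly as
Corollary~\ref{cor:disc} follows from $L_h\le S_h\le\Lambda L_h$.

For the lower bound, put $\hat L=(I+L^{-1})^{-1}$ and
$\hat S=(I+S_h^{-1})^{-1}$. Let $\beta,\gamma>0$ be the best constants in
$\beta^2\hat L\le\hat S\le\gamma^2\hat L$. By \eqref{eq:discid}, the operator
$\cB(L)\cA_h$ maps the pair $(0,q)$, of norm $\norm{q}_L$, to a pair of norm
$\norm{q}_{S_h}$. It therefore has an eigenvalue of modulus at least $\gamma$ and
one of modulus at most $\beta$. It also has the eigenvalue $1$, since $\VV_h$
contains nonzero divergence-free fields, such as the curl of an interior hat
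function. Hence
\[
\kappa:=\kappa\big(\cB(L)\cA_h\big)\ge\max(1,\gamma)/\beta .
\]
By Lemma~\ref{lem:energy}(i), the $L^2$ operator norm of $S_h$ satisfies
$\norm{S_h}\le Ch^2$. If $\beta^2\le2\norm{S_h}$, then $\kappa\ge c/h$ and we are
done. Otherwise $\hat L\le\beta^{-2}S_h\le\frac12I$. This implies $L\le I$, and so
$\frac12L\le\hat L\le L$. We also have $cS_h\le\hat S\le S_h$, because
$\norm{S_h}\le C$. Thus $\frac12\beta^2L\le S_h\le C\gamma^2L$, and
Proposition~\ref{prop:lower} gives
\[
c\,(mh)^{-2}\le\kappa(L^{-1}S_h)\le C\gamma^2/\beta^2\le C\kappa^2 .
\]
Together with $\kappa\ge1$, this proves the lower bound.
\end{proof}

\begin{remark}
The three computations of \cite{BKMT} quoted in the introduction have $m=1$ and
$K_0\le h^4$. By Corollary~\ref{cor:lower}, growth like $h^{-1}$ is the best that
any operator of fixed width can achieve in this regime. The corollary concerns
preconditioners of the form \eqref{eq:blocks} with $L$ local on $Q_h$. It does
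not exclude a rescaled divergence term, or the use of additional unknowns. In
particular, hybridization \cite{AB,Marini} applies $S_h^{-1}$ exactly by means of
a sparse system on the facets.
\end{remark}

\section{Conclusion}\label{sec:concl}

For cellwise constant tensors, the problem left open in \cite{BKMT} has an answer
that depends on the element. For all $\BDM$ elements and for $\RT_r$ with
$r\ge1$, the vertex patch operator \eqref{eq:Lh} is equivalent to the Schur
complement, and the Brezzi conditions hold in the associated sum norm. The
constants depend only on the dimension. For $\RT_0$, the element used in the
experiments of \cite{BKMT}, no pressure operator of bounded width has this
property, already in two dimensions. If the axes of $\KK$ may rotate inside the
cells without a bound on $\vartheta$, the same obstruction appears in two
dimensions for every element.

These results assume exact solves with the local operators. We have not
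constructed a multilevel method that inverts $L_h$ at a cost which is linear and
independent of the anisotropy.

\end{document}
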